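\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[hmargin=3.5cm,vmargin=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}[subsubsection]{Theorem}
\newtheorem{Pro}[subsubsection]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cosupp}{\operatorname{cosupp}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{A fixed point proof of Cramér's theorem\\
in measurable locally convex spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Petit's version of Cramér's theorem: in a space whose topology and $\sigma$-algebra are generated by the balls of a family of separable seminorms, the empirical means of any i.i.d.\ sequence satisfy a weak large deviation principle, and the entropy $s$ and the pressure $p$ are related by $s=-p^*$. The lower bound takes about a page. A geometric series provides a superharmonic function for the random walk, and the Markov--Kakutani theorem turns its logarithm into the required linear form. The argument uses no tightness, no biconjugation, no change of measure and no reduction to Banach spaces. For convex-tight laws, we also recover the upper bound for convex sets and the description of the closure of the domain of $s$.
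\end{abstract}

\section{Introduction}

Let $\overline X_n$ be the mean of $n$ independent random vectors with law $\mu$. Cramér's theorem computes the exponential rate $s(x)$ of the probability that $\overline X_n$ is close to $x$ from the log-Laplace transform $p$ of $\mu$:
$$
s(x)=-p^*(x)=\inf_{\lambda}\big(p(\lambda)-\lambda(x)\big).
$$
In locally convex spaces, the result goes back to Bahadur and Zabell \cite{BaZ79}, under regularity assumptions on $\mu$; see also \cite{DeZ98,Cer07}. Petit \cite{Pet11} obtained it for every probability on a \emph{measurable locally convex space}, a class which includes separable normed spaces and weak topologies. The purpose of this text is to give a simpler proof of his theorem.

\medskip

The inequality $s\le -p^*$ is Chebyshev's, and the difficulty lies in the converse. In \cite{Pet11} it is reached in two stages. The first treats convex-tight laws, following the scheme that Cerf and Petit \cite{CeP10} used on the real line. Subadditivity on open convex sets shows that $s$ is defined by limits; one checks that $s$ is concave and upper semicontinuous; a Varadhan lemma on compact sets and a truncation give $p=(-s)^*$; and the Fenchel--Moreau theorem inverts this relation. Separable Banach spaces are covered because their probabilities are tight and their compact sets have compact closed convex hulls (see also \cite{Pet18}). The second stage transfers the result to the general setting, through an embedding in $\mathcal C([0,1];\R)$ and a linear Dawson--Gärtner theorem. The simplest proof of the general statement that we know, that of \cite[Theorem 5]{Pet19}, replaces the embedding by a completion. It still needs the Banach space theorem and the transfer theorems.

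\medskip

We replace both stages by one argument, Proposition \ref{key}. Take $x=0$, let $S_n=n\overline X_n$, and let $q$ be one of the seminorms defining the topology. If $r$ exceeds the growth rate of $\E\,e^{-q(S_n)}$, the series
$$
g(y)=\sum_{n\ge0}r^{-n}\,\E\,e^{-q(y+S_n)}
$$
converges, and $h=\log g$ is a Lipschitz function such that $\E\,e^{h(y+X_1)-h(y)}\le r$ for all $y$. Up to additive constants, the functions with these properties form a compact convex set on which translations act. A fixed point of the action is a linear form $\lambda$ with $p(\lambda)\le\log r$, and this gives $s(0)\ge-p^*(0)$. Of the earlier steps, we keep only an elementary inequality for positive supermultiplicative sequences. The new tool is the Markov--Kakutani theorem, applied in a product of compact intervals; its proof takes a few lines and is included. Once $s=-p^*$ is known, Chebyshev's inequality also gives the upper bound for compact sets.

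\medskip

The idea comes from random walks on groups, and the closest argument we know is that of Dougall and Sharp \cite[Section 5]{DoS23}. For a non-degenerate walk on a finitely generated amenable group, they build a positive eigenfunction from the Green series and average its logarithmic increments with a Banach mean to obtain a homomorphism. They attribute this device to Roblin \cite{Rob05}; the corresponding formula for the spectral radius on $\mathbb Z^d$ is Stone's \cite{Sto66}. Linearizing a Lipschitz map by averaging its translates is also classical \cite[Chapter 7]{BeL00}, as is testing large deviations on exponentials of Lipschitz functions \cite{DuE97}. Our contribution is to combine these ideas into a proof of Cramér's theorem. The weight $e^{-q}$ supplies the Lipschitz bound which, on a discrete group, comes from non-degeneracy, so that nothing has to be assumed about $\mu$.

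\medskip

We prove both main theorems of \cite{Pet11}. The second one assumes convex-tightness; there, the bound for convex sets is obtained essentially as in \cite{Pet11}, while the study of $\dom(s)$ is shortened by the formula $s=-p^*$. One clause of the first theorem needs an interpretation. It asserts a full large deviation principle for the traces of the laws on a relatively compact convex set $D$ carrying $\mu$. We prove it with closures taken in the ambient space, and with closures taken in $D$ when $\dom(s)\subset D$. Section \ref{example} shows that the latter version can fail without this condition.

\section{Setting}

The definitions are those of \cite{Pet11}, written in terms of seminorms.

\subsection{Measurable locally convex spaces}

Let $X$ be a real vector space and $\Q$ a nonempty family of seminorms on $X$ such that

\medskip

\textsf{(S$_1$)} for each $q\in\Q$, some countable subset of $X$ is dense for $q$;

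\smallskip

\textsf{(S$_2$)} if $q,q'\in\Q$ and $t>0$, then $\max(q,q')\in\Q$ and $tq\in\Q$;

\smallskip

\textsf{(S$_3$)} for each $x\ne0$, there is $q\in\Q$ with $q(x)>0$.

\medskip

Let $\mathcal C_x$ be the family of \emph{balls} $\{y\in X\,;\,q(y-x)<1\}$, $q\in\Q$. It is a neighbourhood base at $x$ for a Hausdorff locally convex topology. Equipped with this topology and with the $\sigma$-algebra $\F$ generated by all the balls, $X$ is a \emph{measurable locally convex space} (\emph{m.l.c.s.}). The axioms of \cite{Pet11} bear on $\mathcal C_0$, and become the above when each convex set is replaced by its gauge. The topological dual $X^*$ consists of the linear forms $\lambda$ such that $|\lambda|\le q$ for some $q\in\Q$. Unless otherwise stated, closures and relative compactness refer to $X$.

\subsection{Probabilities carried by a convex set}

Let $\mu$ be a probability on $\F$ and $D$ a convex subset of $X$, not necessarily measurable. One says that $\mu$ is \emph{carried by $D$} if $\mu(A)$ depends only on $A\cap D$; this always holds for $D=X$. The formula $\mu|_D(A\cap D)=\mu(A)$ then defines a probability on the trace $\sigma$-algebra. We take for $(X_n)_{n\ge1}$ the coordinates on the countable power of this probability space. They are i.i.d.\ with law $\mu$, and
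$$
\overline X_n=\frac{X_1+\dots+X_n}{n}
$$
takes all its values in $D$. Its law $\mu_n$ is therefore carried by $D$ (measurability is checked in Section \ref{meas}).

The support $\supp(\mu)$ is the set of $x$ such that $\mu(C)>0$ for all $C\in\mathcal C_x$, and $\cosupp(\mu)$ is its closed convex hull. The law $\mu$ is \emph{convex-tight on $D$} if there are sets $K_m\in\F$ such that $\mu(K_m)\to1$ and each $K_m\cap D$ is convex and relatively compact.

\subsection{Entropy and pressure}

For $x\in X$ and $\lambda\in X^*$, the \emph{entropy} and the \emph{pressure} are
$$
s(x)=\inf_{C\in\mathcal C_x}\liminf_{n\to\infty}\frac1n\log\mu_n(C)\in[-\infty,0],
\qquad
p(\lambda)=\log\E\,e^{\lambda(X_1)}\in(-\infty,+\infty].
$$
We set $p^*(x)=\sup_{\lambda\in X^*}(\lambda(x)-p(\lambda))$ and $\dom(s)=\{s>-\infty\}$. For $A\in\F$, consider the bounds

\medskip

\textsf{(LB)}\quad $\displaystyle\liminf_{n\to\infty}\frac1n\log\mu_n(A)\ge\sup_{\operatorname{int}A}s$,

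\medskip

\textsf{(UB)}\quad $\displaystyle\limsup_{n\to\infty}\frac1n\log\mu_n(A)\le\sup_{\overline A}s$,

\medskip

\noindent where $\sup\emptyset=-\infty$. A \emph{large deviation principle} (LDP) is the validity of both bounds for all $A\in\F$. In a \emph{weak LDP}, \textsf{(UB)} is only required for relatively compact $A$. For $(\mu_n|_D)_{n\ge1}$, the same notions \emph{in $D$} refer to the induced topology, the trace $\sigma$-algebra and the function $s|_D$.

\section{Cramér's theorem}

\subsection{Statement of the main results}

The following are Theorems 3.1.1 and 3.1.2 of \cite{Pet11}.

\begin{Th}\label{main}
Let $X$ be an m.l.c.s.\ and $\mu$ a probability on $X$ carried by a convex set $D$.
\begin{itemize}
\item If $K\in\F$ and $K\cap D$ is relatively compact, then
\begin{equation}\label{compact}
\limsup_{n\to\infty}\frac1n\log\mu_n(K)\le\sup_{\overline{K\cap D}}s .
\end{equation}
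The sequences $(\mu_n)_{n\ge1}$ and $(\mu_n|_D)_{n\ge1}$ satisfy a weak LDP, in $X$ and in $D$ respectively. If $D$ is relatively compact, both satisfy an LDP, closures being taken in $X$. For $(\mu_n|_D)_{n\ge1}$, they may be taken in $D$ if moreover $\dom(s)\subset D$, for instance if $D$ is closed.
\item The sets $\dom(s)$ and $\cosupp(\mu)$ are contained in $\overline D$.
\item One has $s=-p^*$ on $X$.
\end{itemize}
\end{Th}

\begin{Th}\label{tight}
In the setting of Theorem \ref{main}, assume that $\mu$ is convex-tight on $D$.
\begin{itemize}
\item If $C\in\F$ and $C\cap D$ is convex, then $C$ satisfies \textup{\textsf{(UB)}}, and in fact
\begin{equation}\label{convex}
\forall n\ge1\qquad\frac1n\log\mu_n(C)\le\sup_{\overline C}s .
\end{equation}
\item One has $\overline{\dom(s)}=\cosupp(\mu)$.
\end{itemize}
\end{Th}

\subsection{Examples}

A separable normed space, complete or not, is an m.l.c.s.\ with its Borel $\sigma$-algebra: take for $\Q$ the positive multiples of the norm. A Hausdorff weak topology with its cylinder $\sigma$-algebra is another example, given by the seminorms $\max(|\lambda_1|,\dots,|\lambda_k|)$; this is the setting of Sanov's theorem. The proof below makes no distinction between these cases.

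\section{Measurability}\label{meas}

Fix $q\in\Q$. By \textsf{(S$_1$)} and \textsf{(S$_2$)}, the topology defined by $q$ has a countable base made of balls, and these belong to $\F$. A subset of $X^n$ which is open for the corresponding product topology is thus a countable union of products of balls, and belongs to $\F^{\otimes n}$.

It follows that $q$-continuous real functions on $X^n$ are measurable. In particular, so is every $\lambda\in X^*$. Moreover, the inverse image of a $q$-ball under a map $(x_1,\dots,x_n)\mapsto y+t_1x_1+\dots+t_nx_n$ is $q$-open. Since $q$ is arbitrary, such a map is measurable from $\F^{\otimes n}$ to $\F$. This covers all the random variables used below.

\section{Proof of the main results}

\subsection{A linear form as a fixed point}

We use the following theorem, whose proof in our case is recalled in Section \ref{MKproof}.

\begin{Th}[Markov--Kakutani \cite{Kak38}]\label{MK}
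Let $H$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every commuting family of continuous affine maps from $H$ to $H$ has a common fixed point.
\end{Th}

\begin{Pro}\label{key}
Let $(Y_n)_{n\ge1}$ be i.i.d.\ in an m.l.c.s.\ $X$, let $S_n=Y_1+\dots+Y_n$, with $S_0=0$, and let $q\in\Q$. If
$$
r>\rho:=\liminf_{n\to\infty}\big(\E\,e^{-q(S_n)}\big)^{1/n},
$$
then there is a linear form $\lambda$ on $X$ such that $|\lambda|\le q$ and $\E\,e^{\lambda(Y_1)}\le r$.
\end{Pro}

\textbf{Proof:} The numbers $a_n=\E\,e^{-q(S_n)}$ lie in $(0,1]$, and $a_{m+n}\ge a_ma_n$ by the triangle inequality and independence. Hence $a_n\ge a_m^{\lfloor n/m\rfloor}a_1^m$. Taking $n$-th roots and letting $n\to\infty$, we get $a_m\le\rho^m$ for all $m$. So the series
$$
g(y)=\sum_{n\ge0}r^{-n}\,\E\,e^{-q(y+S_n)}>0
$$
is finite at $y=0$. The triangle inequality gives $g(y)\le e^{q(y-z)}g(z)$ for all $y,z\in X$. Thus $g$ is finite everywhere and $\log g$ is $1$-Lipschitz for $q$. By Tonelli's theorem,
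$$
\E\,g(y+Y_1)=\sum_{n\ge0}r^{-n}\,\E\,e^{-q(y+S_{n+1})}\le r\,g(y).
$$
Therefore $\log(g/g(0))$ belongs to the set $H$ of functions $h:X\to\R$ such that

\medskip

\textsf{(H$_1$)}\quad $h(0)=0$ and $|h(y)-h(z)|\le q(y-z)$ for all $y,z\in X$;

\smallskip

\textsf{(H$_2$)}\quad $\E\,e^{h(y+Y_1)-h(y)}\le r$ for all $y\in X$.

\medskip

The set $H$ is convex, because the exponential is. It is also closed in $\R^X$ for the product topology. Indeed, let $h$ be in its closure. Then $h$ satisfies \textsf{(H$_1$)}, and we can choose $h_k\in H$ within $1/k$ of $h$ at the first $k$ points of a fixed $q$-dense sequence. By \textsf{(H$_1$)}, $h_k\to h$ at every point of $X$, and Fatou's lemma gives \textsf{(H$_2$)} for $h$. As a closed subset of $\prod_{y\in X}[-q(y),q(y)]$, $H$ is compact by Tychonoff's theorem.

For $z\in X$, define a continuous linear map $T_z$ on $\R^X$ by
$$
(T_zh)(y)=h(y+z)-h(z).
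$$
These maps preserve \textsf{(H$_1$)} and \textsf{(H$_2$)}, and they commute since $T_zT_w=T_{z+w}$. By Theorem \ref{MK}, they have a common fixed point $\lambda\in H$. This means that $\lambda(y+z)=\lambda(y)+\lambda(z)$ for all $y,z$. Being additive and $1$-Lipschitz for $q$, $\lambda$ is linear and $|\lambda|\le q$. Finally, \textsf{(H$_2$)} at $y=0$ reads $\E\,e^{\lambda(Y_1)}\le r$.\qed

\subsection{Pressure and entropy}

We prove that $s(x)=-p^*(x)$ for a given $x\in X$.

\medskip

$\bullet$ Let $q\in\Q$, $C=\{y\,;\,q(y-x)<1\}$ and $t>0$. Put $Y_n=X_n-x$. Every $\lambda\in X^*$ satisfies $\E\,e^{\lambda(Y_1)}=e^{p(\lambda)-\lambda(x)}\ge e^{-p^*(x)}$. So Proposition \ref{key}, applied to the seminorm $tq$, gives
$$
e^{-p^*(x)}\le\liminf_{n\to\infty}\big(\E\,e^{-nt\,q(\overline X_n-x)}\big)^{1/n}.
$$
The expectation is at most $\mu_n(C)+e^{-nt}$, so its $n$-th root is at most $\mu_n(C)^{1/n}+e^{-t}$. Letting $t\to\infty$, we obtain $e^{-p^*(x)}\le\liminf_n\mu_n(C)^{1/n}$. As $C\in\mathcal C_x$ is arbitrary, $s(x)\ge-p^*(x)$.

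\medskip

$\bullet$ Let $c>-p^*(x)$ be a real number, and choose $\lambda\in X^*$ with $p(\lambda)-\lambda(x)<c$. The set $U=\{y\,;\,p(\lambda)-\lambda(y)<c\}$ is open and measurable, and it contains $x$. By Chebyshev's inequality,
\begin{equation}\label{cheb}
\forall n\ge1\qquad\mu_n(U)\le\E\,e^{n(\lambda(\overline X_n)-p(\lambda)+c)}=e^{nc}.
\end{equation}
Hence $s(x)\le c$, and then $s(x)\le-p^*(x)$.\qed

\subsection{Weak upper bound}

We prove the rest of Theorem \ref{main}. Let $K\in\F$ with $\overline{K\cap D}$ compact, and let $c$ be a real number greater than the supremum of $s=-p^*$ on this compact set. Each of its points lies in an open measurable set $U$ satisfying \eqref{cheb}. Finitely many of these sets, say $k$, cover $K\cap D$. Since $\overline X_n\in D$, we have $\mu_n(K)\le ke^{nc}$ for all $n$, and \eqref{compact} follows.

\medskip

The bound \textsf{(LB)} holds in $X$ by the definition of $s$. It also holds in $D$: if $x$ is interior to $A\cap D$ in $D$, some $C\in\mathcal C_x$ satisfies $C\cap D\subset A$, so that $\mu_n(A)\ge\mu_n(C)$. The two weak LDPs now follow from \eqref{compact}, because a set which is relatively compact in $D$ has the same closure in $D$ and in $X$. If $D$ is relatively compact, \eqref{compact} applies to every $K\in\F$, which gives the two LDPs. If also $\dom(s)\subset D$, the supremum in \eqref{compact} may be restricted to $\overline{K\cap D}\cap D$, the closure of $K\cap D$ in $D$.

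\medskip

Lastly, if $x\notin\overline D$, some $C\in\mathcal C_x$ misses $D$, and $\mu_n(C)=0$ for all $n$. So $\overline D$ contains $\dom(s)$ and $\supp(\mu)$. Being closed and convex, it contains $\cosupp(\mu)$.\qed

\subsection{Upper bound for convex sets}

We turn to Theorem \ref{tight}. Let $(K_m)_{m\ge1}$ be as in the definition of convex-tightness. If $A\in\F$ and $A\cap D$ is convex, writing $\overline X_{kn}$ as the average of $k$ independent block means, all in $D$, shows that $\mu_{kn}(A)\ge\mu_n(A)^k$. For $A=C\cap K_m$, this and \eqref{compact} give
$$
\frac1n\log\mu_n(C\cap K_m)\le\limsup_{k\to\infty}\frac1{kn}\log\mu_{kn}(C\cap K_m)\le\sup_{\overline C}s.
$$
For $A=K_m$ and blocks of length one, it gives $\mu_n(K_m)\ge\mu(K_m)^n$, which tends to $1$ as $m\to\infty$. Hence $\mu_n(C\cap K_m)\to\mu_n(C)$, and \eqref{convex} follows.\qed

\subsection{Domain of $s$}

We still assume that $\mu$ is convex-tight on $D$, and prove the two inclusions.

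\medskip

$\bullet$ Let $x\in\supp(\mu)$. By \eqref{convex} with $n=1$, the closure of every $C\in\mathcal C_x$ meets $\dom(s)$. These closures form a neighbourhood base at $x$, so $x\in\overline{\dom(s)}$. The set $\dom(s)=\{p^*<+\infty\}$ is convex, hence $\cosupp(\mu)\subset\overline{\dom(s)}$.

\medskip

$\bullet$ Let $x\notin\cosupp(\mu)$. By the Hahn--Banach separation theorem, there are $\lambda\in X^*$ and a real $b<\lambda(x)$ such that the closed set $G=\{\lambda\ge b\}$ misses $\supp(\mu)$ (should the support be empty, take $\lambda=0$ and $b=-1$). The compact set $G\cap\overline{K_m\cap D}$ is then covered by finitely many $\mu$-null balls. Since $X_1\in D$, we get $\mu(G\cap K_m)=0$ for all $m$, and so $\mu(G)=0$. Thus, for all $t>0$,
$$
s(x)\le p(t\lambda)-t\lambda(x)\le t\big(b-\lambda(x)\big),
$$
and $s(x)=-\infty$. The closed set $\cosupp(\mu)$ therefore contains $\overline{\dom(s)}$.\qed

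\section{Complements}

\subsection{An example where closures cannot be taken in $D$}\label{example}

Let $I$ be uncountable, and let $X=\R^I$ with the product topology and the cylinder $\sigma$-algebra. Let $D$ be the set of points of $[0,1]^I$ with at most countably many nonzero coordinates. It is convex and relatively compact. Let $\mu$ be the Dirac mass at the constant function $1_I$.

Any two sets $A,B\in\F$ depend only on the coordinates in some countable $J\subset I$. Each of them contains $1_I$ if and only if it contains $1_J$, which is a point of $D$. So $A\cap D=B\cap D$ implies $\mu(A)=\mu(B)$, and $\mu$ is carried by $D$. Here $\mu_n=\mu$, and every point of $D$ has a $\mu$-null neighbourhood, so $s=-\infty$ on $D$. Yet $\mu_n|_D(D)=1$ for all $n$. With closures taken in $D$, the bound \textsf{(UB)} thus fails for the set $D$ itself.

\subsection{The Markov--Kakutani argument}\label{MKproof}

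Here is the classical averaging proof of Theorem \ref{MK}, for the set $H$ and the maps $T_z$ of Proposition \ref{key}. Let $H'\subset H$ be nonempty, compact, convex and stable under all the $T_w$. For $h\in H'$ and $z\in X$, put
$$
h_N=\frac1N\sum_{k=0}^{N-1}T_{kz}h\in H',
\qquad\text{so that}\qquad
|T_zh_N-h_N|=\frac{|T_{Nz}h-h|}{N}\le\frac{2q}{N}.
$$
Any cluster point of $(h_N)_{N\ge1}$ is fixed by $T_z$. The fixed points of $T_z$ in $H'$ thus form a nonempty compact convex set, which is again stable under all the $T_w$ because the maps commute. By induction, any finitely many $T_z$ have a common fixed point in $H$. By compactness, all of them do.\qed

\end{document}
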